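# A least-norm proof of the robust alternative theorem for linear inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Chuong's alternative theorem for a feasible robust linear inequality system whose uncertainty sets are nonempty spectrahedra and whose coefficient cone is closed. The proof examines the point of least norm in one closed convex set. If this point is zero, it gives the linear matrix inequality certificate. Otherwise it gives a solution of the inequalities. Neither a Farkas lemma nor the closedness of the characteristic cone is needed, and the uncertainty sets need not be compact. The argument also closes a gap in the published proof.

*Keywords:* Alternative theorem; Robust linear inequalities; Spectrahedron; Least-norm point; Multiobjective optimization

## 1. Introduction

Consider the *uncertain* linear inequalities

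$$x\in\mathbb R^n,\quad a_j(u_j)^\top x\le b_j(u_j),\quad j=1,\dots,q. \tag{SU}$$

Their coefficients depend on parameters $u_j\in U_j\subset\mathbb R^s$ through the affine maps $a_j(u):=a_j^0+\sum_{i=1}^s u^ia_j^i$ and $b_j(u):=b_j^0+\sum_{i=1}^s u^ib_j^i$, where $a_j^i\in\mathbb R^n$ and $b_j^i\in\mathbb R$. Requiring the inequalities for all parameter values, as in robust optimization [1], gives the *robust* system

$$x\in\mathbb R^n,\quad a_j(u)^\top x\le b_j(u),\quad \forall u\in U_j,\ j=1,\dots,q. \tag{SR}$$

We take each uncertainty set to be a nonempty *spectrahedron*,

$$U_j:=\Big\{u\in\mathbb R^s \;\Big|\; A_j^0+\sum_{i=1}^s u^iA_j^i\succeq0\Big\}, \tag{1.1}$$

where the $A_j^i$ are symmetric $m_j\times m_j$ matrices and $\succeq 0$ means positive semidefinite.

Chuong [2, Theorem 2.1] characterized, by linear matrix inequalities, when finitely many strict linear inequalities are incompatible with (SR). His hypotheses are that (SR) is feasible, that its coefficient vectors generate a closed cone $C$, and that the $U_j$ are compact. Nonemptiness of the $U_j$ is tacit there and cannot be omitted (Example 2.3).

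The closest earlier result is the case of one strict inequality, due to Chuong and Jeyakumar [3, Theorem 2.2]. Their proof has three main parts:

1. a subsequence argument showing that the *characteristic cone* $C+\mathbb R_+(0_n,1)$ is closed;
2. the nonhomogeneous Farkas lemma for infinite systems;
3. a change of variables, reversed by means of a recession argument that uses compactness.

The proof in [2] also goes through the characteristic cone and the Farkas lemma. For several strict inequalities it has a gap (Example 2.2). The gap can be filled by a fourth step, a scalarization by the theorem of Fan, Glicksberg and Hoffman [5]. Scalarization followed by the Farkas lemma is also how Goberna, Jeyakumar, Li and Vicente-Pérez obtain a related optimality condition [6, Theorem 7].

The proof below replaces the subsequence argument, the Farkas lemma and the scalarization by one minimization of the norm. We adjoin $(0_n,1)$ to the *polytope* spanned by the strict inequalities, instead of adjoining it to the cone. The sum of this polytope and $C$ is automatically closed, and its least-norm point decides which alternative holds. Continuity replaces the recession argument, so compactness of the $U_j$ is not used.

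The ingredients are classical. Separating the origin from a convex hull plus a cone is the idea behind the semi-infinite Motzkin theorem (see [9] and [8, Chapter 3]). Adjoining a trivial strict inequality is the usual way to homogenize a strict system (cf. [7]). Least-norm proofs of alternative theorems are reviewed by Dax [4]; see also [10]. The change of variables comes from [2,3], and our continuity step is the standard approximation of a recession direction in the cone over a convex set (cf. [11, Theorem 8.2]). Our contribution is to combine these ideas into a direct proof that invokes none of the results just cited.

Section 2 contains the theorem, its proof and two examples. Section 3 records the consequence for weakly Pareto solutions.

## 2. The robust alternative theorem

We use the Euclidean inner product and norm on $\mathbb R^n\times\mathbb R$. The convex hull of a set $\Omega$ is written $\operatorname{conv}\Omega$, and $\operatorname{cone}\Omega:=\mathbb R_+\operatorname{conv}\Omega$. Let $X$ be the solution set of (SR), and let

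$$C:=\operatorname{cone}\{(a_j(u),b_j(u))\mid u\in U_j,\ j=1,\dots,q\}.$$

The following is [2, Theorem 2.1] without the compactness assumption.

**Theorem 2.1** (Robust Alternative Theorem). *Suppose that the spectrahedra $U_j$ are nonempty, that $X\neq\emptyset$, and that $C$ is closed. For any $(\wp_l,r_l)\in\mathbb R^n\times\mathbb R$, $l=1,\dots,p$, exactly one of the following holds.*

(i) *Some $x\in X$ satisfies $\wp_l^\top x<r_l$ for all $l=1,\dots,p$.*

(ii) *There are $\nu_1,\dots,\nu_p\ge0$ with $\sum_{l=1}^p\nu_l=1$, and $\lambda_j^0\ge0$, $\lambda_j^1,\dots,\lambda_j^s\in\mathbb R$ for $j=1,\dots,q$, such that*

$$\sum_{l=1}^p\nu_l\wp_l+\sum_{j=1}^q\sum_{i=0}^s\lambda_j^ia_j^i=0,\qquad -\sum_{l=1}^p\nu_lr_l-\sum_{j=1}^q\sum_{i=0}^s\lambda_j^ib_j^i\ge0,$$

$$\sum_{i=0}^s\lambda_j^iA_j^i\succeq0,\quad j=1,\dots,q.$$

**Proof.** Put $(\wp_0,r_0):=(0_n,1)$, which represents the inequality $0<1$. For $\lambda=(\lambda^0,\dots,\lambda^s)\in\mathbb R^{s+1}$, let $G_j(\lambda):=\sum_{i=0}^s\lambda^i(a_j^i,b_j^i)$, and define the convex cones

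$$K_j:=\Big\{\lambda \;\Big|\; \lambda^0\ge0,\ \sum_{i=0}^s\lambda^iA_j^i\succeq0\Big\},\qquad D:=G_1(K_1)+\dots+G_q(K_q).$$

We have $u\in U_j$ if and only if $(1,u)\in K_j$, and $G_j(1,u)=(a_j(u),b_j(u))$. Hence $C\subset D$. With a slack variable $\nu_0$ in its scalar inequality, (ii) says that

$$-\sum_{l=0}^p\nu_l(\wp_l,r_l)\in D\quad\text{for some }\nu_0,\dots,\nu_p\ge0\text{ with }\sum_{l=1}^p\nu_l=1. \tag{2.1}$$

**[At most one holds.]** We first check that

$$a^\top x\le b\quad\text{for all }(a,b)\in D,\ x\in X. \tag{2.2}$$

It suffices to consider $(a,b)=G_j(\lambda)$ with $\lambda\in K_j$. If $\lambda^0>0$, then $\lambda/\lambda^0\in\{1\}\times U_j$, so (2.2) is a positive multiple of an inequality in (SR). For general $\lambda\in K_j$, pick $u\in U_j$, apply this to $\lambda+\varepsilon(1,u)\in K_j$, and let $\varepsilon\downarrow0$.

If (ii) holds, then (2.1) and (2.2) give $\sum_{l=1}^p\nu_l(\wp_l^\top x-r_l)\ge\nu_0\ge0$ for every $x\in X$. So (i) fails.

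**[At least one holds.]** The convex set

$$Q:=\operatorname{conv}\{(\wp_l,r_l)\mid l=0,1,\dots,p\}+C$$

is closed, being the sum of a compact set and a closed set. It therefore has a point $z=(y,t)$ of least norm.

*Suppose $z=0$.* Then $-\sum_{l=0}^p\nu_l(\wp_l,r_l)\in C\subset D$ for some $\nu_l\ge0$ with $\sum_{l=0}^p\nu_l=1$. If $\nu_0=1$, then $(0_n,-1)\in D$, which contradicts (2.2) because $X\ne\emptyset$. So we may divide by $1-\nu_0>0$ and obtain (2.1). Thus (ii) holds.

*Suppose $z\neq0$.* For $w\in Q$, the function $\theta\mapsto\|z+\theta(w-z)\|^2$ on $[0,1]$ is minimized at $0$, so $\langle w,z\rangle\ge\|z\|^2$. Taking $w=(\wp_l,r_l)$ and then $w=z+(a_j(u),b_j(u))$ gives

$$\begin{aligned}\wp_l^\top y+r_lt&>0, && l=0,1,\dots,p,\\ a_j(u)^\top y+b_j(u)t&\ge0, && u\in U_j,\ j=1,\dots,q.\end{aligned}$$

The case $l=0$ reads $t>0$. Dividing by $t$ shows that $x:=-y/t$ satisfies (i). $\square$

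The proof in [2] notes that, when (i) fails, each $x\in X$ satisfies $\wp_{l_0}^\top x\ge r_{l_0}$ for some index $l_0$. It then applies the Farkas lemma as though one index served for all $x\in X$, and takes $\nu_{l_0}=1$. A certificate of that form need not exist.

**Example 2.2** (One strict inequality need not suffice). Let $n=s=q=1$, $a_1(u)=u$, $b_1(u)=1$ and

$$U_1=\{u\mid\operatorname{diag}(1+u,1-u)\succeq0\}=[-1,1].$$

Then $X=[-1,1]$, and $C=\{(a,b)\mid |a|\le b\}$ is closed. Take $(\wp_1,r_1)=(1,0)$ and $(\wp_2,r_2)=(-1,0)$. Statement (i) asks for $x<0$ and $x>0$, so it fails. The conditions in (ii) become

$$\nu_1-\nu_2+\lambda_1^1=0,\qquad -\lambda_1^0\ge0,\qquad |\lambda_1^1|\le\lambda_1^0.$$

They force $\lambda_1^0=\lambda_1^1=0$ and $\nu_1=\nu_2=1/2$.

**Example 2.3** (Empty uncertainty sets must be excluded). To the robust system of Example 2.2, add a second constraint with $a_2(u)=0$, $b_2(u)=-u$ and

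$$U_2=\{u\mid\operatorname{diag}(-1,u)\succeq0\}=\emptyset.$$

The sets $X$ and $C$ do not change. For $p=1$ and $(\wp_1,r_1)=(0,1)$, statement (i) holds. So does (ii), with $\nu_1=\lambda_2^1=1$ and all other multipliers zero.

## 3. Application to robust multiobjective optimization

Given $c_1,\dots,c_p\in\mathbb R^n$, consider the problem

$$\min\{(c_1^\top x,\dots,c_p^\top x)\mid x\in X\}. \tag{RP}$$

A point $\bar x\in X$ is a *weakly Pareto solution* if no $x\in X$ satisfies $c_l^\top x<c_l^\top\bar x$ for all $l$. As in [2], the alternative theorem characterizes these points, and here the uncertainty sets may be unbounded.

**Corollary 3.1** (Weak Pareto optimality). *Suppose that the spectrahedra $U_j$ are nonempty and that $C$ is closed. A point $\bar x\in X$ is a weakly Pareto solution of* (RP) *if and only if statement* (ii) *of Theorem 2.1 holds with $(\wp_l,r_l)=(c_l,c_l^\top\bar x)$, $l=1,\dots,p$.*

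**Proof.** For these data, $\bar x$ is a weakly Pareto solution exactly when (i) fails. Since $\bar x\in X$, Theorem 2.1 applies. $\square$

## References

[1] A. Ben-Tal, L. El Ghaoui, A. Nemirovski, *Robust Optimization*, Princeton University Press, Princeton, 2009.

[2] T.D. Chuong, Robust alternative theorem for linear inequalities with applications to robust multiobjective optimization, Oper. Res. Lett. 45 (2017) 575–580.

[3] T.D. Chuong, V. Jeyakumar, Robust global solutions of bilevel polynomial optimization problems with uncertain linear constraints, arXiv:1601.06464.

[4] A. Dax, The relationship between theorems of the alternative, least norm problems, steepest descent directions, and degeneracy: A review, Ann. Oper. Res. 46–47 (1993) 9–60.

[5] K. Fan, I. Glicksberg, A.J. Hoffman, Systems of inequalities involving convex functions, Proc. Amer. Math. Soc. 8 (1957) 617–622.

[6] M.A. Goberna, V. Jeyakumar, G. Li, J. Vicente-Pérez, Robust solutions to multi-objective linear programs with uncertain data, arXiv:1402.3095.

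[7] M.A. Goberna, V. Jornet, M.M.L. Rodríguez, On linear systems containing strict inequalities, Linear Algebra Appl. 360 (2003) 151–171.

[8] M.A. Goberna, M.A. López, *Linear Semi-Infinite Optimization*, Wiley, Chichester, 1998.

[9] M.A. Goberna, M.A. López, J. Pastor, E. Vercher, An overview of semi-infinite programming theory and related topics through a generalization of the alternative theorems, Trabajos de Estadística e Investigación Operativa 35 (1984) 32–47.

[10] W. Kager, A short simple proof of closedness of convex cones and Farkas' lemma, arXiv:2208.11678.

[11] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.
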